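# Transport depth based trimmed means: Bickel's inequality and Stigler's theorem in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The univariate trimmed mean has two guarantees that require no smoothness. Its variance is at most a fixed multiple of that of the sample mean (Bickel), and it is asymptotically normal unless the trimming falls at a gap of the distribution (Stigler). We prove both in $\mathbb R^d$ for trimming by Monge–Kantorovich depth. The variance bound holds for every distribution, sample size and trimming proportion. The central limit theorem, centred at the expectation, holds for every distribution with a moment of some positive order and for all but countably many trimming proportions. The jackknife estimates its covariance consistently. No density, regularity of the depth contours or smoothing of the estimator is needed. An example shows that no consistent estimator of the Tukey depth trimmed mean can satisfy such a variance bound.

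## 1 Introduction

On the line, trimming is safe. If a total proportion $\alpha$ of the sample is discarded, half on each side, the asymptotic variance of the trimmed mean is at most $(1-\alpha)^{-2}$ times that of the sample mean, see Bickel (1965) and Bickel and Lehmann (1975). The limit is Gaussian whenever the quantile function is continuous at the trimming points, see Stigler (1973). Stigler (1974) extended this to bounded weights that are continuous almost everywhere with respect to the quantile measure. For finite-sample results see Oliveira et al. (2025).

In $\mathbb R^d$ one discards the observations of smallest depth, as in Donoho and Gasko (1992). Limit theorems were obtained for smooth weights by Dümbgen (1992), Massé (2004) and Zuo et al. (2004). Hard trimming was treated by Zuo (2006) for projection depth and by Massé (2009) for Tukey depth. Cholaquidis et al. (2025), our starting point, consider hard trimming with a general depth. They assume that the depth is twice continuously differentiable with regular contours, and that a density estimator converges weakly as a process. All these results place regularity conditions on the distribution. For Tukey depth the obstacle is real: Section 6.1 shows that Bickel's inequality fails for it.

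We show that both univariate guarantees hold for the Monge–Kantorovich depth of Chernozhukov et al. (2017), see also Hallin et al. (2021). Let $T_n$ be the corresponding trimmed mean of an iid sample.

* **Theorem 11.** For every distribution and every $n$, $\ \mathbb E|T_n-\mathbb ET_n|^2\le C(d,\alpha)\,\mathbb E|X-\mathbb EX|^2/n$.
* **Theorem 12.** Under the direct analogue of Stigler's hypotheses, $\sqrt n\,(T_n-\mathbb ET_n)$ is asymptotically linear and Gaussian.

These are also theorems about linear functionals of the empirical optimal transport map. The limit theorems for this map that we know of concern finitely supported distributions (del Barrio et al., 2024; Sadhu et al., 2024), smoothed estimators of smooth densities (Manole et al., 2023), or uniformly distributed points in dimensions two and three (Goldman and Huesmann, 2022). Here the dimension is arbitrary, and the distribution may be singular, disconnected or heavy tailed.

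Several tools are borrowed. The linearization by the Efron–Stein inequality is the one that del Barrio and Loubes (2019) used for the transport cost. The Brascamp–Lieb inequality was applied to the stability of transport potentials by Delalande and Mérigot (2023). Sobolev inequalities for the linearized Monge–Ampère operator, under conditions on the Monge–Ampère measure, are due to Tian and Wang (2008). Our truncation arguments follow Stampacchia (1965) and Boccardo and Gallouët (1989). Inequality (10) is a form of the "above the tangent" argument, see Cordero-Erausquin (2002) and Ambrosio et al. (2008).

### 1.1 The multivariate trimmed mean

Let $B_r$ be the open ball of radius $r$ about the origin, $B=B_1$, and let $U$ be normalized Lebesgue measure on $B$. By McCann (1995), for every probability measure $\mu$ on $\mathbb R^d$ there is a unique convex $\varphi_\mu:B\to\mathbb R$ with $\varphi_\mu(0)=0$ whose gradient pushes $U$ forward to $\mu$. This gradient is the *quantile map*. Given a weight $J$ on $B$, put
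$$T(\mu)=\int J\,\nabla\varphi_\mu\,dU,\qquad T_n=T(P_n),\tag{1}$$
where $P_n$ is the empirical measure of an iid sample $X_1,\dots,X_n$ from $P$. The *$\alpha$-trimmed mean* corresponds to
$$J=(1-\alpha)^{-1}\mathbf 1_{B_{r_\alpha}},\qquad r_\alpha^d=1-\alpha.\tag{2}$$

If $P$ has a density $f$, the depth $D(t)$ is a decreasing function of $|(\nabla\varphi_P)^{-1}(t)|$. Then $(1-\alpha)T(P)=\int t\,\mathbf 1_{\{D(t)\ge a\}}f(t)\,dt$ for the appropriate level $a$, which is the functional of Cholaquidis et al. (2025). For a sample, $B$ splits into cells $C_i$ of mass $1/n$ on which $\nabla\varphi_{P_n}=X_i$, and $X_i$ receives the weight $\int_{C_i}J\,dU$. When $d=1$ this is the classical trimmed mean. From now on $d\ge2$.

**Remark 1.** As in Stigler (1974), the centring is $\mathbb ET_n$. If $J$ is even and $P$ is centrally symmetric, this equals the centre of symmetry. It also cancels in the two-sample shift problem with equal sample sizes. In general we do not claim that $\mathbb ET_n-T(P)=o(n^{-1/2})$. Our constants depend on $d$ and are not sharp. We use the uniform reference measure on the ball, and do not treat the spherical uniform measure or discrete reference grids.

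### 1.2 Road map

Section 2 lists the hypotheses. Section 3 proves functional inequalities for the quantile map that are uniform in the distribution. Section 4 deduces consistency and stability in total variation. Section 5 studies the effect of replacing one observation, first for smooth weights and then for bounded ones. Section 6 contains the main theorems and two examples.

## 2 Main hypotheses

The distributional Laplacian of $\varphi_\mu$ is a locally finite positive measure on $B$. We denote it by $\mathcal L_\mu$, normalized so that $d\mathcal L_\mu=\Delta\varphi_\mu\,dU$ in the smooth case. It plays the role of the quantile measure $dF^{-1}$.

* **(H1)** $J$ is a bounded Borel function, it vanishes outside $B_r$ for some $r\in[1/2,1)$, and $\int J\,dU=1$.
* **(H2)** $\mathbb E|X|^\eta<\infty$ for some $\eta>0$.
* **(H3)** $J$ is continuous at $\mathcal L_P$-almost every point.

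**Remark 2.** For continuous $J$, **(H3)** always holds. For the weight (2) it says that $\mathcal L_P(\partial B_{r_\alpha})=0$. Whatever $P$ is, this fails for at most countably many $\alpha$. It holds for every $\alpha$ if $P$ has finite support or if $\nabla\varphi_P$ is continuous. The latter is the case when $P$ has a density on a convex open set that is bounded away from $0$ and $\infty$ on bounded subsets, see Cordero-Erausquin and Figalli (2019).

The letters $C,c$ denote positive constants that may change from line to line. Integrals without a specified measure are taken with respect to $U$.

## 3 On the quantile map

Let $\psi_\mu(x)=\sup_{u\in B}\{x\cdot u-\varphi_\mu(u)\}$. This function is nonnegative and $1$-Lipschitz on $\mathbb R^d$.

**Lemma 3.** *The following statements hold for the reference measure $U$, and also for any reference probability measure whose density with respect to $U$ is at least $1/2$.*

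*(a) If $0<b<1$ and*
$$\mu(|x|\ge M/3)<\tfrac12(b/4)^d,\tag{3}$$
*then $\varphi_\mu$ is $M$-Lipschitz on $B_{1-b}$.*

*(b) If $\mu_k\to\mu$ weakly, then $\varphi_{\mu_k}\to\varphi_\mu$ and $\psi_{\mu_k}\to\psi_\mu$ locally uniformly, and $\mathcal L_{\mu_k}\to\mathcal L_\mu$ vaguely.*

*Proof.* (a) Suppose that $x$ is a subgradient at $u\in B_{1-b}$ and $|x|>M$. For almost every $w$ in the ball of radius $b/4$ about $u+bx/(2|x|)$, monotonicity gives
$$\nabla\varphi_\mu(w)\cdot(w-u)\ge x\cdot(w-u)\ge|x|b/4.$$
Hence $|\nabla\varphi_\mu|\ge M/3$ on that ball, contradicting (3).

(b) By (a) and tightness, the potentials are locally equi-Lipschitz. Along a convergent subsequence their gradients converge almost everywhere, so the limit is $\varphi_\mu$ by uniqueness. Convergence of the Laplacians follows. Since $\varphi_\mu(\theta u)\le\theta\varphi_\mu(u)$ for $0<\theta<1$,
$$\theta\,\psi_\mu(x)\le\sup_{u\in B_\theta}\{x\cdot u-\varphi_\mu(u)\}\le\psi_\mu(x),\tag{4}$$
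which gives convergence of the conjugates. ∎

The set of measures satisfying (3) is convex and weakly open. We use this without comment when approximating.

Call $\mu$ *regular* if it has a positive $C^\infty$ density on a closed ball and no mass elsewhere. We use two known facts.

* If $\mu$ is regular and the reference density is positive and $C^\infty$ on $\bar B$, then $\varphi_\mu\in C^\infty(\bar B)$, its Hessian is positive definite, and its gradient is a diffeomorphism between the two closed balls (Caffarelli, 1996; Urbas, 1997).
* If $\mu_0,\mu_1$ are regular on the same ball, then $s\mapsto\varphi_{(1-s)\mu_0+s\mu_1}$ is continuously differentiable with values in $C^1(\bar B)$ (González-Sanz and Sheng, 2024).

For regular $\mu$ write $\varphi=\varphi_\mu$ and $S=\nabla^2\varphi$. For Lipschitz $v,w$ on $\bar B$ define
$$\Gamma(v)=\nabla v\cdot S^{-1}\nabla v,\qquad \mathcal E(v,w)=\int\nabla v\cdot S^{-1}\nabla w,\qquad \Omega_M=\{|\nabla\varphi|\le M\},$$
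and $\mathcal E(v)=\mathcal E(v,v)$. For every vector $z$,
$$|z\cdot\nabla v|^2\le\Gamma(v)\,(z\cdot Sz),\qquad|\nabla v|^2\le\Gamma(v)\,\Delta\varphi.\tag{5}$$
Put $q=2d/(d-1)$. The next lemma needs no quantitative bound on the density of $\mu$.

**Lemma 4.** *Let $\mu$ be regular and $B_{1/2}\subset\Omega_M$. If a Lipschitz function $v$ vanishes on a subset of $\Omega_M$ of measure at least $\delta$, then*
$$\frac1M\|v\|_{L^q(\Omega_M)}^2+\frac1{M^2}\int_{\Omega_M}v^2\Delta\varphi\le\frac{C(d)}\delta\,\mathcal E(v).$$

*Proof.* Dividing $\varphi$ by $M$, assume $M=1$. Let $V(u)=u\cdot\nabla\varphi(u)-\varphi(u)=\psi_\mu(\nabla\varphi(u))$, so that $\nabla V=Su$. We have $\varphi\ge-1$ and $\psi_\mu(x)\ge(|x|-1)/2$. Therefore
$$0\le V\le|\nabla\varphi|+1,\qquad\varphi\le|\nabla\varphi|\le2V+1.$$

The inequality of Brascamp and Lieb (1976), applied to the log-concave weight $e^{-\varphi/2}$ on $B$, gives a constant $\bar v$ with
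$$\int(v-\bar v)^2e^{-\varphi/2}\le2\int\Gamma(v)e^{-\varphi/2}\le C\mathcal E(v).$$
Restricting the left side to $\Omega_1\cap\{v=0\}$ yields $\bar v^2\le C\mathcal E(v)/\delta$. Since $e^{-V}\le Ce^{-\varphi/2}$, we obtain $A_0:=\int v^2e^{-V}\le C\mathcal E(v)/\delta$.

Next let $A_1=\int v^2e^{-V}u\cdot Su$ and $A_\partial=|B|^{-1}\int_{\partial B}v^2e^{-V}d\sigma$, where $\sigma$ is surface measure. The divergence theorem for the field $v^2e^{-V}u$, together with (5), gives
$$A_1+A_\partial=dA_0+2\int ve^{-V}u\cdot\nabla v\le dA_0+2\sqrt{A_1\mathcal E(v)}.$$
Thus $A_1+A_\partial\le C\mathcal E(v)/\delta$.

Finally let $Z=v^2e^{-2V}$ and $A_2=\int Z\Delta\varphi$. We have $|Su|^2\le(u\cdot Su)\Delta\varphi$ and $1+|\nabla\varphi|\le Ce^{V/2}$. By (5) and Cauchy–Schwarz,
$$\int(1+|\nabla\varphi|)\,|\nabla Z|\le C\sqrt{A_2(\mathcal E(v)+A_1)}.$$
The divergence theorem for $Z\nabla\varphi$ now gives $A_2\le CA_\partial+C\sqrt{A_2(\mathcal E(v)+A_1)}$. So both $A_2$ and $\|Z\|_{W^{1,1}(B)}$ are at most $C\mathcal E(v)/\delta$. Since $W^{1,1}(B)$ embeds in $L^{q/2}(B)$ and $V\le2$ on $\Omega_1$, the lemma follows. ∎

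As a consequence, a subsolution with a small right-hand side is close to its maximum on most of $\Omega_M$.

**Lemma 5.** *Let $\mu$ be regular, $B_{1/2}\subset\Omega_M$, and let $\xi$ be bounded and vanish outside $\Omega_M$. Suppose that $z$ is Lipschitz and $\mathcal E(z,v)\le\int\xi v$ for all Lipschitz $v\ge0$. Then for every $\delta>0$,*
$$U\Big(\Omega_M\cap\big\{z<\max z-C(d)M\delta^{-1}\|\xi\|_{L^{2d}}\big\}\Big)\le\delta.$$

*Proof.* Put $K=M\delta^{-1}\|\xi\|_{L^{2d}}$. It suffices to show that $\max z\le\lambda_0+CK$ whenever $U(\Omega_M\cap\{z\le\lambda_0\})\ge\delta$.

For $\lambda\ge\lambda_0$ let $v=(z-\lambda)_+$ and $A(\lambda)=U(\Omega_M\cap\{z>\lambda\})$. Lemma 4 and Hölder's inequality give
$$\|v\|^2_{L^q(\Omega_M)}\le CM\delta^{-1}\mathcal E(z,v)\le CK\|v\|_{L^q(\Omega_M)}A(\lambda)^{1/2}.$$
Hence $A(\lambda')\le\big(CK/(\lambda'-\lambda)\big)^qA(\lambda)^{q/2}$ for $\lambda'>\lambda$. Since $q/2>1$, iteration along the levels $\lambda_0+C'K(1-2^{-i})$ gives $A(\lambda_0+C'K)=0$ for large $C'=C'(d)$. At this level $\mathcal E(v)\le\int\xi v=0$, so $v$ is constant and therefore zero. ∎

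## 4 Consistency

Consider a path of probability measures
$$\mu_s=(1-m)\bar\mu+m\big((1-s)\kappa_0+s\kappa_1\big),\qquad0\le s\le1,\quad0<m<1.$$
Call it *regular* if $\bar\mu$ is regular and $\kappa_0,\kappa_1$ have smooth densities supported in the ball of $\bar\mu$. Every such path is a weak limit of regular paths with the same $m$. By Lemma 3(b) and compactness of $[0,1]$, the potentials then converge locally uniformly, uniformly in $s$. If $\kappa_i$ is a point mass, we choose approximations whose supports shrink to that point.

Along a regular path, let $g=g_s$ be $m^{-1}\partial_s\varphi_{\mu_s}$ minus a median of this function on $B_{1/2}$. Differentiating $\int G(\nabla\varphi_{\mu_s})=\int G\,d\mu_s$ gives
$$\mathcal E(g,G\circ\nabla\varphi)=\int G\,d(\kappa_1-\kappa_0)\tag{6}$$
for smooth $G$, and hence for Lipschitz $G$. Here $\mathcal E$ and $\varphi$ refer to $\mu_s$. The function $-g$ satisfies the same equation with $\kappa_0$ and $\kappa_1$ exchanged.

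**Lemma 6.** *For all real $\lambda<\lambda'$,*
$$\int_{\{\lambda<g<\lambda'\}}\Gamma(g)\le\lambda'-\lambda.\tag{7}$$
*If $B_{1/2}\subset\Omega_M$ and $\lambda>0$, then, with $C=C(d)$,*
$$U(\Omega_M\cap\{g>\lambda\})\le C(M/\lambda)^{d/(d-1)},\qquad\int_{\Omega_M\cap\{\lambda<g<2\lambda\}}|\nabla g|\le CM.\tag{8}$$
*The same bounds hold for $-g$.*

*Proof.* By (6), $\mathcal E(g,v)\le\max v-\min v$ for every Lipschitz $v$. Taking for $v$ the truncation of $g$ to $[\lambda,\lambda']$ gives (7).

Apply Lemma 4 to $v=\min(g_+,\lambda)$, which vanishes on half of $B_{1/2}$ and has $\mathcal E(v)\le\lambda$. This gives the first bound in (8), and also $\int_{\Omega_M\cap\{g>\lambda\}}\Delta\varphi\le CM^2/\lambda$. The second bound follows from (5), (7) and Cauchy–Schwarz. ∎

Integrating the first bound in (8), we get
$$\int_{\Omega_M}|g|\le CM,\qquad\text{and}\qquad\int_{\Omega_M}(\pm g-\lambda)_+\le CM^2\lambda^{-1/d}\quad\text{if }M,\lambda\ge1.\tag{9}$$

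**Proposition 7.** *Let $\mu_0,\mu_1$ satisfy (3) with $b\le1/2$, and let $m$ be their total variation distance. Then, with $C=C(d)$,*
$$\inf_{t\in\mathbb R}\int_{B_{1-b}}|\varphi_{\mu_1}-\varphi_{\mu_0}-t|\le CMm,\qquad\sup_{B_{1-b}}|\varphi_{\mu_1}-\varphi_{\mu_0}|\le CMm^{1/(d+1)}.$$

*Proof.* We may assume $0<m<1$, so that the measures are joined by a path as above. For a regular path, the first bound follows by integrating (9) in $s$. The general case follows by approximation.

If a $2M$-Lipschitz function on $B_{1-b}$ has supremum norm $A\le4M$, its $L^1$ norm is at least $cA(A/M)^d$. Since both potentials vanish at the origin, this gives the second bound. ∎

**Theorem 8.** *Assume* **(H1)**.

*(a) For every $P$, $T_n\to T(P)$ almost surely.*

*(b) If $J$ is Lipschitz, there are $C,c>0$, depending only on $d$ and $J$, with the following property. Whenever $\mathbb P(|X-p|\ge R)\le c$ for some $p\in\mathbb R^d$, there are nonrandom $t_n$ such that*
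$$\mathbb P\big(|T_n-t_n|>CR\sqrt{x/n}\big)\le2d\,e^{-x}+e^{-cn}\qquad\text{for all }x>0,\ n\ge1.$$

*Proof.* Part (a) holds because $T$ is weakly continuous by Lemma 3.

For (b), translate so that $p=0$, and put $c_0=\frac12((1-r)/4)^d$. On the set $\{\mu:\mu(|x|\ge R)<c_0\}$ we have $|T|\le CR$ by Lemma 3. On the same set, $T$ is $CR$-Lipschitz in total variation, by integration by parts and Proposition 7.

Let $\chi$ be a Lipschitz function equal to $1$ on $[0,c_0/2]$ and to $0$ on $[c_0,1]$. The statistic $\chi(P_n(|x|\ge R))\,T_n$ changes by at most $CR/n$ when one observation is replaced. For small $c$ it equals $T_n$ with probability at least $1-e^{-cn}$. Take its mean as $t_n$ and apply the bounded differences inequality to each coordinate. ∎

## 5 On the differentiability of trimmed means

In this section $J$ need not integrate to one. We first show that, for a smooth weight, $T$ has an influence function at every distribution, and that this function is stable under weak perturbations.

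**Proposition 9.** *Let $J\in C_c^\infty(B_r)$ and let $P$ be arbitrary. There are a bounded Borel function $h:\mathbb R^d\to\mathbb R^d$ with $\int h\,dP=0$ and a set $A$ with $P(A)=1$ such that*
$$\frac{T((1-m_n)\bar\mu_n+m_n\delta_x)-T((1-m_n)\bar\mu_n+m_n\delta_y)}{m_n}\longrightarrow h(x)-h(y)$$
*whenever $x,y\in A$, $\bar\mu_n\to P$ weakly and $m_n\downarrow0$.*

*Proof.* Fix a coordinate of $T$. It has the form $F(\mu)=\int f\varphi_\mu$, where $f=-\partial_iJ$ has mean zero. Constants in this proof may depend on $f$ and $P$.

*Step 1: regular measures.* For regular $\mu$, let $H_\mu$ be the smooth function on the support of $\mu$ determined by the Neumann problem
$$\mathcal E(H_\mu\circ\nabla\varphi,v)=\int fv\quad\text{for all Lipschitz }v,\qquad\int H_\mu\,d\mu=0.$$
By (6), along a regular path,
$$F(\mu_1)-F(\mu_0)=m\int_0^1\!\!\int H_{\mu_s}\,d(\kappa_1-\kappa_0)\,ds.$$

By Lemma 3 there is $R$ such that, for all $\mu$ in a weak neighbourhood of $P$, the potentials are $R$-Lipschitz on $B_r$ for every reference measure allowed there. We work in this neighbourhood. Apply Lemma 5 to $\pm H_\mu\circ\nabla\varphi$ with $M=R$ and $\delta=2^{-d}/3$. It shows that at some point of $B_{1/2}$ this function is within $C$ of both its maximum and its minimum. Hence $|H_\mu|\le K$ for a constant $K\ge1$.

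*Step 2: a barrier.* For small $t>0$ let $\varphi^t_\mu,\psi^t_\mu$ be the potentials for the reference measure $(1+tf)U$, and put
$$W_\mu=(\psi^t_\mu-\psi_\mu)/t.$$
This is defined for every $\mu$. For fixed $t$, Lemma 3 shows that $W_\mu\to W_P$ locally uniformly as $\mu\to P$.

For regular $\mu$, the diffeomorphism $\Theta=\nabla\psi_\mu^t\circ\nabla\varphi$ of $\bar B$ pushes $U$ to $(1+tf)U$. Its differential is a product of two positive definite matrices, so it has positive eigenvalues. Therefore
$$\operatorname{div}(\Theta-u)\ge\log\det D\Theta=-\log(1+tf\circ\Theta)\ge-tf\circ\Theta.$$
Moreover $(\Theta-u)\cdot u\le0$ on $\partial B$. Integrating by parts, for every Lipschitz $v\ge0$,
$$\mathcal E(W_\mu\circ\nabla\varphi,v)=\frac1t\int(\Theta-u)\cdot\nabla v\le\int(f\circ\Theta)\,v.\tag{10}$$
The choice $v=1-|u|^2$ gives
$$\int|\Theta-u|^2=t\int|u|^2f-2\int u\cdot(\Theta-u)\le Ct.$$
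Thus $\xi=f\circ\Theta-f$ satisfies $\|\xi\|_{L^{2d}}\le Ct^{1/(2d)}$, uniformly in $\mu$. It vanishes outside $\Omega_R$, because $\nabla\varphi=\nabla\varphi^t_\mu\circ\Theta$. By (10), Lemma 5 applies to $z=(W_\mu-H_\mu)\circ\nabla\varphi$ with this $\xi$.

Given a small $\varepsilon>0$, choose $M\ge R$ with $P(|x|\ge M)<\varepsilon$, take $\delta=\varepsilon$, and then fix $t$ small enough. Let $c_\mu=\max z$. For all regular $\mu$ near $P$ we obtain
$$H_\mu\ge W_\mu-c_\mu\ \text{ on }\operatorname{supp}\mu,\qquad\mu(H_\mu>W_\mu-c_\mu+\varepsilon)\le2\varepsilon.$$
Write $[\,\cdot\,]$ for truncation to $[-K,K]$, and put $\varepsilon'=(1+4K)\varepsilon<K$. Since $H_\mu$ has mean zero,
$$H_\mu\ge[W_\mu-c_\mu],\qquad\int[W_\mu-c_\mu]\,d\mu\ge-\varepsilon'.\tag{11}$$

*Step 3: the limit.* Let $H_*(x)$ and $H^*(x)$ be the lower and upper limits of $H_\mu(y)$ as $(\mu,y)\to(P,x)$, over regular $\mu$ and $y\in\operatorname{supp}\mu$. These functions are bounded and semicontinuous.

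Let $\bar c$ be the largest number with $\int[W_P-\bar c]\,dP\ge-\varepsilon'$. If $c'>\bar c$, then $\int[W_\mu-c']\,d\mu<-\varepsilon'$ for $\mu$ near $P$, and so $c_\mu<c'$ by (11). It follows that $H_*\ge[W_P-\bar c]$, and hence $\int H_*\,dP\ge-\varepsilon'$.

Since $\varepsilon$ is arbitrary, $\int H_*\,dP\ge0$. Replacing $f$ by $-f$ gives $\int H^*\,dP\le0$. As $H_*\le H^*$, they agree on a set $A$ with $P(A)=1$. Their common value $h$ has mean zero.

For each $n$, approximate the path in the statement by a regular path, so closely that $F$ changes by $o(m_n)$ at the endpoints. We can arrange that the measures on these paths tend to $P$ uniformly in $s$, and that the supports of $\kappa_1,\kappa_0$ shrink to $x,y$. The formula in Step 1 gives the result. ∎

For a discontinuous weight we need to control $\int|\nabla g|$. By (8), each dyadic layer of $g$ contributes at most a constant, and summing these bounds would lose a logarithm. We now show that the contributions decay geometrically when the replaced points are typical.

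Let $J_m$ be the convolution of $J$ with a fixed smooth even probability kernel, rescaled to have support in $B_{m^2}$.

**Proposition 10.** *For $\beta>0$ there are $C,c,m_0>0$, depending only on $d,r,\beta$, with the following property. Let $0<m\le m_0$, and let $\nu$ be a probability measure with*
$$\nu(|x|\ge t)\le t^{-\beta}+\sqrt m\qquad\text{for all }t\ge1.\tag{12}$$
*For each integer $k\ge0$ there is a function $\Lambda_k\ge0$ on $B$ with $\|\Lambda_k\|_{L^2(U)}\le C(2^{-ck}+m^c)$ such that*
$$\frac{|T(\mu_1)-T(\mu_0)|}m\le\sup_{0\le s\le1}\Big(2^{k+1}\!\int J_m^2\,d\mathcal L_{\mu_s}\Big)^{1/2}+\Lambda_k(u_0)+\Lambda_k(u_1).\tag{13}$$
*Here $J$ is any Borel function with $|J|\le\mathbf 1_{B_r}$, the $u_i$ are any points of differentiability of $\varphi_\nu$, and $\mu_i=(1-m)\bar\mu+m\delta_{\nabla\varphi_\nu(u_i)}$ are any two measures of this form within total variation distance $m$ of $\nu$.*

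*Proof. Step 1: reductions.* Put $M(b)=C_1b^{-d/\beta}$ with $C_1$ large. For small $m_0$ and $b\ge m^{1/(4d)}$, every measure within distance $m$ of $\nu$ satisfies (3) with $M=M(b)$. By Proposition 7 we can fix a small $\gamma>0$ such that
$$\sup_{B_{1-b}}|\varphi_{\mu_s}-\varphi_\nu|<b,\qquad\text{where }b=m^\gamma.\tag{14}$$

Let $r'=(1+r)/2$ and $r''=(3+r)/4$. On $B_{r''}$ the potentials have a common Lipschitz constant $R\le C$. Their Hessians therefore have mass at most $C$ on $B_{r'}$. Consequently, replacing $J$ by $J_m$ changes $T(\mu_i)$ by at most $Cm^2$. The support of $J_m$ lies in $B_{r'}$.

By approximation we may now work on a regular path that satisfies (14) and the Lipschitz bounds used below, with $\kappa_i$ supported within distance $b$ of $\nabla\varphi_\nu(u_i)$. It suffices to bound $|\int J_m\nabla g|$ by the right side of (13), for each $s$. Fix $s$, and write $\varphi,\psi$ for the potentials of $\mu_s$.

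*Step 2: good points.* Let $b\le a\le1/4$, $M=M(a)$ and $\ell=a^2/M$. Call $u$ *$a$-good* if $u\in B_{1-2a}$, $\varphi_\nu$ is differentiable at $u$, and
$$\varphi_\nu(u+z)-\varphi_\nu(u)-\nabla\varphi_\nu(u)\cdot z\le a\ell\qquad\text{for }|z|\le\ell.$$
The left side is a nonnegative convex function of $z$, so its supremum on $B_\ell$ is at most $2^d$ times its average on $B_{2\ell}$. For $|z|\le2\ell$,
$$\int_{B_{1-2a}}\big(\varphi_\nu(u+z)+\varphi_\nu(u-z)-2\varphi_\nu(u)\big)\le CM\ell^2.$$
Indeed, this is the difference of the integrals of $\varphi_\nu(\cdot+z)-\varphi_\nu=O(M\ell)$ over two balls whose symmetric difference has measure $O(\ell)$. By Markov's inequality,
$$U(u\text{ is not }a\text{-good})\le Ca.\tag{15}$$

*Step 3: the high layers.* We claim that if $u_1$ is $a$-good and
$$\max(b,\lambda^{-1/d})\le a\ell/M^2,\tag{16}$$
then
$$\int_{B_{r'}\cap\{2\lambda<g<4\lambda\}}|\nabla g|\le C\sqrt a.\tag{17}$$

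Put $x=\nabla\varphi_\nu(u_1)$ and $\Psi(y)=\psi(y)+\varphi(u_1)-u_1\cdot y\ge0$. Goodness and (14) give
$$\Psi(y)\ge\sup_{|z|\le\ell}\{y\cdot z-\varphi(u_1+z)+\varphi(u_1)\}\ge\ell\,(|y-x|-3a).$$
By (4) and (14), $(1-b)\psi(x)\le\psi_\nu(x)+b$. Also $\psi_\nu(x)=u_1\cdot x-\varphi_\nu(u_1)\le2M$. Since $\Psi$ is $2$-Lipschitz, it follows that $\Psi\le CbM$ on the support of $\kappa_1$.

Let $\chi$ be smooth, concave and nondecreasing, with $\chi(t)=t$ for $t\le\ell$ and $\chi$ constant on $[2\ell,\infty)$. Define $Y=\chi\circ\Psi\circ\nabla\varphi$. Then
$$\min(|\nabla\varphi-x|,1)\le3a+Y/\ell,\tag{18}$$
and $\chi'\circ\Psi\circ\nabla\varphi$ vanishes outside $\Omega_{4M}$. The vector field
$$S^{-1}\nabla Y=(\chi'\circ\Psi\circ\nabla\varphi)\,(u-u_1)$$
has nonnegative outward component on $\partial B$. Its divergence is at most $d\,\mathbf 1_{\Omega_{4M}}$, because $\chi''\le0$. Hence $\mathcal E(Y,w)\ge-d\int_{\Omega_{4M}}w$ for all Lipschitz $w\ge0$.

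Let $v=\min((g-\lambda)_+,\lambda)$. Let $\theta(t)=\lambda^{-1}\int_0^t\min((\tau-\lambda)_+,\lambda)\,d\tau$, so that $\theta'(g)=v/\lambda$ and $0\le\theta(g)\le(g-\lambda)_+$. The product rule, (6), (9) and (16) give
$$\frac1\lambda\int Y\,\Gamma(v)=\mathcal E(g,\theta'(g)Y)-\mathcal E(Y,\theta(g))\le CbM+CM^2\lambda^{-1/d}\le Ca\ell.$$
Let $p$ be the projection of $x$ on $\bar B_R$. On $B_{r''}$ we have $|\nabla\varphi-p|^2\le C\min(|\nabla\varphi-x|,1)$. Thus (18) and (7) imply
$$\int_{B_{r''}}|\nabla\varphi-p|^2\,\Gamma(v)\le Ca\lambda.$$

Take a smooth cutoff $\zeta$, equal to $1$ on $B_{r'}$ and supported in $B_{r''}$, and put $I=\int\zeta^2v^2\Delta\varphi$. Integration by parts and (5) yield
$$I=-\int(\nabla\varphi-p)\cdot\nabla(\zeta^2v^2)\le C\sqrt{Ia\lambda}+C\int_{B_{r''}}v^2.$$
By (9), the last integral is at most $C\lambda^{1-1/d}\le Ca\lambda$. So $I\le Ca\lambda$. Since $v=\lambda$ on $\{g>2\lambda\}$, we get $\int_{B_{r'}\cap\{g>2\lambda\}}\Delta\varphi\le Ca/\lambda$. Together with (5) and (7), this proves (17).

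*Step 4: summation.* The right side of (16) is a constant times a fixed power of $a$. We can therefore choose $\gamma',a_0>0$ such that
$$a_j=\max(2^{-j},m)^{\gamma'}$$
is at least $b$ and satisfies (16) with $\lambda=2^{j-1}$ whenever $a_j\le a_0$. When $a_j>a_0$, declare every point to be not $a_j$-good; then (15) still holds. By (17) and (8), for every $j\ge0$,
$$\int_{B_{r'}\cap\{2^j<g<2^{j+1}\}}|\nabla g|\le L_j(u_1),\qquad L_j(u):=C\sqrt{a_j}+C\,\mathbf 1_{\{u\text{ not }a_j\text{-good}\}}.$$
The same bound holds for $-g$ with $u_0$ in place of $u_1$. By (15), $\|L_j\|_{L^2(U)}\le C\sqrt{a_j}$.

Let $j_0=\max(k,\lceil3d\log_2(1/m)\rceil)$. The layers with $k\le j<j_0$ have just been bounded. For the higher ones, integration by parts and (9) give
$$\Big|\int J_m\nabla(\pm g-2^{j_0})_+\Big|\le Cm^{-2}\,2^{-j_0/d}\le Cm.$$
For the lower ones, (5) and (7) give
$$\int_{\{|g|<2^k\}}|J_m|\,|\nabla g|\le\Big(2^{k+1}\int J_m^2\Delta\varphi\Big)^{1/2}.$$
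This proves (13) with $\Lambda_k=Cm+\sum_{k\le j<j_0}L_j$. Its $L^2$ norm is at most $C\big(2^{-\gamma'k/2}+m^{\gamma'/2}\log(1/m)\big)$. ∎

## 6 Asymptotic distribution for trimmed means

Given $X_1,\dots,X_{n+1}$, let $T^{(i)}$ be the statistic (1) computed without $X_i$. Put
$$D_n(J)=n\,(T^{(n+1)}-T^{(1)}).$$
This is $n$ times the change in $T_n$ when $X_1$ is replaced by an independent copy. It is linear in $J$. The inequality of Efron and Stein (1981) states that
$$n\,\mathbb E|T_n-\mathbb ET_n|^2\le\tfrac12\,\mathbb E|D_n(J)|^2,\tag{19}$$
and likewise for any square-integrable symmetric statistic.

**Theorem 11** (Bickel's inequality). *Assume* **(H1)**. *There is $C=C(d,J)$ such that, for every $P$ with finite variance and every $n\ge1$,*
$$\mathbb E|T_n-\mathbb ET_n|^2\le\frac Cn\,\mathbb E|X-\mathbb EX|^2.$$
*More generally, for each $\eta>0$ there are $C$ and $n_0$, depending only on $d,J,\eta$, such that for every $P$ with a finite moment of order $\eta$ and every $n\ge n_0$,*
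$$\mathbb E|T_n-\mathbb ET_n|^2\le\frac Cn\inf_{p\in\mathbb R^d}\big(\mathbb E|X-p|^\eta\big)^{2/\eta}.$$

*Proof.* By translation and scale equivariance, we may assume $p=0$ and $\mathbb E|X|^\eta\le1$. Put $m=1/n$ and $\beta=\eta/2$. Let $\rho_n$ be the smallest number of the form $2^i$, $i\ge0$, such that the empirical measure $\nu$ of $X_1/\rho_n,\dots,X_{n+1}/\rho_n$ satisfies (12).

If $\rho_n>2^i$, then for some integer $l\ge0$,
$$P_{n+1}(|x|\ge2^{i+l})>2^{-(l+1)\beta}+n^{-1/2}.$$
Use Markov's inequality and the bound $\mathbb P(\mathrm{Bin}(N,\pi)\ge N\tau)\le(e\pi/\tau)^{N\tau}$. For $i\ge i_0(\eta)$ they give
$$\mathbb P(\rho_n>2^i)\le\sum_{l\ge0}\big(e\,2^{\beta-i\eta-l\beta}\big)^{\sqrt n}.$$
Hence $\mathbb E\rho_n^4\le C$ for $n\ge n_0$. By Lemma 3, $|T_n|\le C\rho_n$, so $T_n$ is square integrable.

Let $Z_n(J)$ be the supremum of $\int J_m^2\,d\mathcal L_\mu$ over the convex hull of the $n+1$ leave-one-out empirical measures. All these measures are within distance $1/n$ of $P_{n+1}$. In particular $Z_n(J)\le C\rho_n$.

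Up to a null set, partition $B$ into $n+1$ sets of equal measure on which $\nabla\varphi_\nu=X_i/\rho_n$. Apply Proposition 10 to each pair of rescaled leave-one-out measures, square, and average over $u_0,u_1$ in the corresponding sets. This gives
$$\frac{n^2}{(n+1)^2}\sum_{i,j}|T^{(i)}-T^{(j)}|^2\le C2^k\rho_nZ_n(J)+C\rho_n^2\,(2^{-ck}+n^{-c}).$$
Taking expectations and using exchangeability, for every $k\ge0$,
$$\mathbb E|D_n(J)|^2\le C2^k\,\mathbb E[\rho_nZ_n(J)]+C(2^{-ck}+n^{-c}).\tag{20}$$
The constants depend on $J$ only through $r$ and an upper bound for $\|J\|_\infty$, and (20) does not use $\int J=1$.

Take $k=0$ and apply (19). This proves the second assertion, and the first for $n\ge n_0$. For $n<n_0$ and $\eta=2$, use $|T_n|\le\|J\|_\infty\,n^{-1}\sum_i|X_i|$. ∎

**Theorem 12** (Stigler's theorem). *Assume* **(H1)** *to* **(H3)**. *There is $h\in L^2(P;\mathbb R^d)$ with $\mathbb Eh(X)=0$ such that*
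$$\mathbb E\Big|\sqrt n\,(T_n-\mathbb ET_n)-\frac1{\sqrt n}\sum_{i=1}^nh(X_i)\Big|^2\longrightarrow0.$$
*Consequently, with $\Sigma=\mathbb E[h(X)h(X)^\top]$,*
$$\sqrt n\,(T_n-\mathbb ET_n)\xrightarrow{\ d\ }N(0,\Sigma),\qquad n\operatorname{Cov}(T_n)\to\Sigma.$$
*Moreover, the jackknife estimator*
$$\hat\Sigma=\frac{n^2}{2(n+1)^2}\sum_{i,j}(T^{(i)}-T^{(j)})(T^{(i)}-T^{(j)})^\top$$
*converges to $\Sigma$ in probability. In particular, under* **(H2)** *these conclusions hold for the $\alpha$-trimmed mean for all but countably many $\alpha\in(0,1)$.*

*Proof.* Rescale so that $\mathbb E|X|^\eta\le1$. We shall find a centred $h\in L^2(P;\mathbb R^d)$ such that
$$\mathbb E\big|D_n(J)-h(X_1)+h(X_{n+1})\big|^2\longrightarrow0.\tag{21}$$

First let $J'\in C_c^\infty(B_r)$, and let $h'$ be given by Proposition 9. Replacing $X_{n+1}$ by a fixed independent copy $X_1'$ does not change the law of $D_n(J')-h'(X_1)+h'(X_{n+1})$. After this replacement the expression tends to zero almost surely, by Proposition 9. Proposition 7 gives $|D_n(J')|\le C\rho_n$, which is bounded in $L^4$. Thus (21) holds for $J'$ and $h'$.

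Now choose $J'\in C_c^\infty(B_r)$ with $\|J'\|_\infty\le\|J\|_\infty$ and $\int(J-J')^2d\mathcal L_P<\varepsilon$. By **(H3)** there is a continuous function $\chi\ge(J-J')^2$, compactly supported in $B$, with $\int\chi\,d\mathcal L_P<2\varepsilon$. Jensen's inequality gives $((J-J')_m)^2\le\chi_m$, and $\chi_m\to\chi$ uniformly as $m\to0$.

Almost surely, all the measures in the definition of $Z_n$ tend weakly to $P$, uniformly. Lemma 3(b) therefore yields $\limsup_nZ_n(J-J')<2\varepsilon$ almost surely. Since $Z_n\le C\rho_n$ and $\mathbb E\rho_n^4\le C$, inequality (20) gives
$$\limsup_n\mathbb E|D_n(J)-D_n(J')|^2\le C\inf_{k\ge0}\,(2^k\varepsilon+2^{-ck}).$$
The right side tends to zero with $\varepsilon$.

For two smooth weights, $\mathbb E|D_n(J')-D_n(J'')|^2\to2\|h'-h''\|^2_{L^2(P)}$. So the functions $h'$ are Cauchy in $L^2(P)$ as $\varepsilon\to0$, and their limit $h$ satisfies (21).

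Apply the Efron–Stein inequality to $T_n-n^{-1}\sum_{i\le n}h(X_i)$. By (21), this proves the expansion. The central limit theorem and the convergence of covariances follow.

Finally, (21) and exchangeability show that the average over $i,j$ of $|n(T^{(i)}-T^{(j)})-h(X_j)+h(X_i)|^2$ tends to zero in $L^1$. Hence $\hat\Sigma$ differs by $o_P(1)$ from the sample covariance of the $h(X_i)$, which converges to $\Sigma$. ∎

### 6.1 Examples

**Regular distributions.** If $P$ is regular, each coordinate $h_i$ of $h$ is the centred solution of
$$\mathcal E(h_i\circ\nabla\varphi_P,v)=\int J\,\partial_iv\qquad\text{for all Lipschitz }v.$$
For smooth $J$ this is the construction in Proposition 9, and the solution depends continuously on $J\in L^2(U)$. For $P=U$ and the weight (2), solving the equation gives
$$h(x)=\frac xd\Big(d-1+\frac1{\max(|x|,r_\alpha)^d}\Big).$$
At $d=1$ this formula reduces to the familiar Winsorized influence function.

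**Tukey depth.** Fix $\alpha\in(0,1)$ and let $d=2$. Let $\tau(P)$ be the mean of the portion of mass $1-\alpha$ with largest Tukey depth. Let $A_t$ be the uniform distribution on the annulus $\{1-t^4\le|x|\le1\}$. For a small fixed $w>0$ put
$$P_{s,t}=w\,N(se_1,I)+(1-w)A_t,\qquad0\le s\le t.$$
By symmetry, $\tau(P_{0,t})=0$.

Let $\Phi$ be the standard normal distribution function. Under $P_{t,t}$, the depth of a point $x$ of the annulus is $w\Phi(-1+tx_1)+O(t^2)$. The lower bound comes from the Gaussian component alone. The upper bound comes from the halfplane $\{y:x\cdot y\ge|x|^2\}$, whose $A_t$-mass is $O(t^2)$.

As $t\to0$, the retained part of the annulus is therefore an arc centred at $e_1$, up to vanishing mass. Its mass is within $w$ of $1-\alpha$. So
$$\tau(P_{t,t})\cdot e_1=\frac{\sin\pi\alpha}{\pi(1-\alpha)}+O(w)+o(1)\ge c>0.$$

Suppose that estimators $S_n$ were consistent for $\tau$ on this family and satisfied the first bound of Theorem 11. The variances of the $P_{s,t}$ are bounded, and the Fisher information in $s$ is at most $1$. The Cramér–Rao inequality then gives $|\partial_s\mathbb E_{s,t}S_n|\le C$. Integrating in $s$ and letting $n\to\infty$, we obtain $c\le Ct$, which is false for small $t$. Thus no consistent estimator of the Tukey depth trimmed mean, smoothed or not, satisfies Bickel's inequality.
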